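# On the Leaderless Construction of Stable Spanning Trees by Finite-State Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connor, Michail and Spirakis showed that finite-state network constructors with a leader build a bounded-degree spanning tree in $O(\log n)$ parallel time with high probability, under the uniform random scheduler. We determine the cost of removing the leader. In expectation there is no asymptotic cost: for each fixed $k\ge2$, a leaderless finite-state protocol always builds a $k$-children spanning tree and stabilises in $O(\log n)$ expected time. For polynomially small failure probability the cost is exactly a logarithmic factor. Our protocol then takes $O(\log^2 n)$ time, and for even $n$ every leaderless finite-state protocol needs $\Omega(\log^2 n)$ time to converge to a spanning tree. The same bounds hold for leader election. The protocol reacts to interactions between nodes that are already connected, and we prove that always-correct leaderless construction of bounded-degree spanning trees is impossible otherwise. We also build connected $(l,k)$-regular networks without a leader in $O(\log n)$ expected time, for fixed $k\ge3$ and $l<k$.

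**Keywords:** population protocol, distributed network construction, leader election, spanning tree, lower bound

## 1 Introduction

In a *population protocol* [AADFP06], $n$ anonymous agents change state in pairwise interactions which they do not control. A leader is a valuable resource in this model, since it lets finite-state agents synchronise and compute in polylogarithmic parallel time [AAE08].

Producing a leader is harder than using one. Doty and Soloveichik [DS18] proved that finite-state leader election needs $\Omega(n)$ expected time to stabilise. Polylogarithmic stabilisation requires $\Omega(\log\log n)$ states [AAEGR17]. That many states suffice [GS18], even for $O(\log n)$ expected time [BGK20], which is optimal [SM20]. If a small probability of error is allowed, constantly many states give convergence in $O(\log^2n)$ time, as shown by Kosowski and Uznański [KU18]. However, a leaderless population protocol that is independent of $n$ cannot reliably announce that an election has ended [DE19].

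The *network constructors* of Michail and Spirakis [MS16] can also activate and deactivate the edge between two interacting agents. Here a premature decision is expensive, because removing one given edge takes $\Omega(n)$ expected time. Leader election with edge states has been studied under adversarial schedulers by Das *et al.* [DDFSV17]. Under the random scheduler, Gąsieniec, Spirakis and Stachowiak [GSS23] used interactions along a matching to measure time $\Theta(n\log n)$, and built a spanning line in $O(n\log n)$ time. This is the fastest leaderless finite-state construction of a bounded-degree spanning tree that we know of.

Connor, Michail and Spirakis [CMS20] began the study of construction in polylogarithmic time. They build $k$-children spanning trees in $O(\log n)$ time with high probability, and give experimental evidence that $(k-1,k)$-regular networks can be built quickly. All their protocols start from a leader. They close by suggesting that a leaderless version of their regular-network protocol may trade running time against the chance that the network is spanning.

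### 1.1 Our Approach

We call an interaction along an active edge an *echo*. A given edge echoes once in $\Theta(n)$ time, but a matching of linear size echoes at a constant rate, which is known in advance. We use echoes to drive a clock, to nominate a few candidates, and as a reference rate against which the candidates are counted. This lets a candidate verify that it is alone, in $O(\log n)$ time and with polynomially small error. The result is a leaderless spanning tree protocol with optimal $O(\log n)$ expected stabilisation time (Theorem 1). It also elects a leader, so the lower bound of [DS18] fails once edges carry one bit. An extension builds $(l,k)$-regular networks for fixed $k$ which are always spanning, in the same time (Theorem 2).

We then show that the high-probability bound of [CMS20] cannot be kept. Suppose that every state is held by an even number of nodes, the number of edges is even, and no degree is very large. We prove that the counts are all even again, with constant probability, $\Theta(\log n)$ time later. A spanning tree on an even number of nodes has an odd number of edges, so this gives an $\Omega(\log^2n)$ bound (Theorem 3). The bound concerns convergence and allows errors and deletions. It also covers finite-state leader election in ordinary population protocols, where it matches the running time of [KU18]. Finally, protocols that ignore echoes, as those of [CMS20] do, cannot stably build bounded-degree spanning trees without a leader at any speed (Theorem 4).

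Several ingredients are borrowed. The clock is that of [AAE08, GS18], and comparison by cancellation appears in [AAE08]. Echoes on a matching are used for slow timing in [GSS23]. The tree grows by the slot rule of [CMS20]. Separating rare from common states is familiar from [DS18], and Theorem 4 is a covering argument in the style of Angluin [An80].

Section 2 gives the definitions. Section 3 presents the protocols, Section 4 the lower bounds, and Section 5 some open problems. Four technical lemmas are proved in the Appendix.

## 2 Preliminaries and Definitions

### 2.1 The model

A *network constructor* (NET) has a finite set $Q$ of states and a transition function $\delta:Q\times Q\times\{0,1\}\to Q\times Q\times\{0,1\}$, both independent of $n$. It is *leaderless* if all $n$ nodes start in the same state. Every edge starts inactive (state 0), and the output is the graph of active edges. Population protocols are the NETs that never activate an edge.

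In each step the *uniform random scheduler* picks an ordered pair $(u,v)$ of distinct nodes, the *initiator* and the *responder*. It applies $\delta$ to their states and to the state of $uv$. The definition in [CMS20] permits either order; as in [GSS23], we take the order to be uniformly random. *Time* is the number of steps divided by $n$.

An execution is *fair* if every configuration reachable from one that occurs infinitely often also occurs infinitely often. A NET *stably constructs* a type of network if in every fair execution the output is eventually a fixed network of that type. An execution has *converged* once its output is correct and never changes again. It has *stabilised* once its output is correct and no sequence of interactions could change it. Our upper bounds are for stabilisation and our time lower bound is for convergence.

### 2.2 Problem definitions

*$k$-Children Spanning Tree.* Construct a spanning tree that can be rooted so that no node has more than $k$ children. Equivalently, its maximum degree is at most $k+1$.

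*$(l,k)$-Regular Network.* Construct a connected spanning network of maximum degree at most $k$ whose nodes of degree less than $l$ form a clique.

*Leader Election.* Place exactly one node in a designated set of states.

### 2.3 Probabilistic tools

Put $L=n\ln n$. An event holds *w.h.p.* if it fails with probability $O(n^{-\eta})$. In the upper bounds, $\eta\ge5$ is any fixed integer, and the protocol may depend on it.

**Lemma 1.** *Let $i\in\{0,\dots,N\}$ be a non-decreasing counter, where $N\le n$, and let $0<\gamma\le1$. Suppose that whenever $i<N$, the next step increases $i$ with conditional probability at least $\gamma\min(i+1,N-i)/n$. Then $i$ reaches $N$ within $cL$ steps, except with probability $O(n^{2-\gamma c/2})$.*

This covers an epidemic, the wait until every node has initiated, and the wait for an event of probability $\Omega(1/n)$ per step.

**Lemma 2.** *Let $N_t$ be the sum of the first $t$ terms of an adapted sequence of indicators, and $\Lambda_t$ the sum of their conditional probabilities. Except with probability $2e^{-x/100}$, we have $|N_t-\Lambda_t|\le\Lambda_t/100+x$ for all $t$.*

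When the hypothesis of an estimate holds only for a while, we apply it to the process stopped when the hypothesis first fails. Failure probabilities are combined by union bounds, so we never condition on future events.

## 3 Leaderless Protocols with Logarithmic Expected Time

### 3.1 $k$-Children Spanning Tree

Let $\Delta=k+1\ge3$ and $K=\eta+2$. The constant $W$ is chosen below. Each node stores the following fields, with the initial value listed first:

- a *role*: fresh, single, head, tail or core;
- its degree in $\{0,\dots,\Delta\}$, and a *token* bit in $\{0,1\}$;
- an *echo count* in $\{0,\dots,K\}$ and a *phase* $\mathrm{ph}\in\{0,\dots,10W-1\}$;
- a *draw*: none, lost or won;
- a *colour*: blank, red or blue.

The *stage* of a node is $\lfloor \mathrm{ph}/W\rfloor$. A *pacemaker* is a node with positive echo count. A *candidate* is a head whose draw is won. An *open* node is a core node of degree less than $\Delta$.

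**Protocol 1** (*Echo Tree*). Here $u$ is the initiator and $v$ the responder. All conditions refer to the states before the interaction.

*Clock rules.*

- **C1.** On an echo, $u$ increments its echo count, up to $K$.
- **C2.** Let $y=\mathrm{ph}(v)+1$ if $u$ is a pacemaker, and $y=\mathrm{ph}(v)$ otherwise. If $(y-\mathrm{ph}(u))\bmod 10W\in\{1,\dots,5W\}$, set $\mathrm{ph}(u)=y\bmod 10W$.

*Election rules, chosen by the stage of $u$.*

- **Stage 0.** $u$ resets its draw to none and its colour to blank.
- **Stage 1.** If $u$ is a head whose draw is none, it *draws*: it wins on an echo and loses otherwise.
- **Stage 3.** On an echo between two blank nodes, both turn red. If there is no echo, $u$ is a candidate and $v$ is blank, then $v$ turns blue.
- **Stage 5.** If $u$ is blank, it copies the colour of $v$.
- **Stage 7.** If one node is red and the other blue, both turn blank.

*Construction rules, of which only the first applicable one is executed.*

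- **T1.** If both nodes are fresh, connect them; $u$ becomes a head and $v$ its tail. If only $u$ is fresh, it becomes single.
- **T2.** A head $u$ *fires* if its echo count is $K$, or if it is a candidate in stage 9 and $v$ is red. It becomes core and receives a token.
- **T3.** If $u$ is single or a head, and $v$ is open, connect them; $u$ becomes core.
- **T4.** If $u,v$ are non-adjacent open nodes with tokens, connect them and destroy the token of $v$.
- **T5.** On an echo between core nodes, a token at $u$ moves to $v$ if $u$ is not open or if $v$ has a token. Two tokens on one node become one.

In a typical execution, exactly one head fires and T3 grows the tree from it. Rules T4 and T5, and firing at echo count $K$, deal with the remaining executions.

A *core component* is a component of the subgraph induced by the core nodes. A configuration is *complete* if every node is core or a tail and there is exactly one token.

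**Lemma 3.** *In every reachable configuration:*

1. *degrees are at most $\Delta$, fresh and single nodes are isolated, and each head is adjacent only to its tail;*
2. *every core component contains a token and an open node;*
3. *the graph is a forest, and every core component has exactly one token.*

*Proof.* Part 1 is immediate from the rules.

For part 2, let $j(v)$ count the edges at a core node $v$ that were made by T3 or T4. Give $v$ the weight $\max(0,2-j(v))$. A node of positive weight has degree at most 2, so it is open. We claim that each core component contains a token and has total weight at least twice its number of tokens.

T2 creates a component of weight 2 with one token. T3 adds a node of weight 1 and lowers one other weight by at most 1. T4 lowers the total weight by at most 2 and destroys one of two tokens. T5 only moves or merges tokens within a component. This proves the claim and part 2.

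For part 3, observe that tails stay leaves. T1 joins isolated nodes, and T3 attaches a component with no core node. By induction T4 joins two different components, and it leaves one token. ∎

In a complete configuration the core is connected and every tail is adjacent to it. Rules T1–T4 never apply again, so the output is a stable spanning tree.

**Lemma 4.** *From any reachable configuration with $n\ge2$, a complete one is reached in $O(n^5)$ expected steps.*

*Proof.* Call a step *productive* if it changes a role, adds an edge or destroys a token. An execution has $O(n)$ productive steps. We show that in an incomplete configuration the expected wait for one is $O(n^4)$.

If there is a fresh node, the wait is $O(n)$. If there is neither a fresh nor a core node, the head made in the first step is still a head, and it fires within $O(Kn^2)$ expected steps. If there is a core node together with a single or a head, Lemma 3 provides an open node, and the wait is $O(n^2)$.

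Otherwise there are at least two tokens; fix two. Until the next productive step, each performs a simple random walk in a fixed core component and rests on reaching an open node. Hitting times in a connected graph of maximum degree $\Delta$ are at most $\Delta n^2$, and each move takes $O(n^2)$ expected steps. The resting holders meet after $O(n^2)$ further expected steps, and T4 or T5 destroys a token. ∎

We now follow a typical execution for $H=n\ln^3n$ steps.

**Lemma 5.** *W.h.p. the following hold, with constants independent of $W$.*

1. *After $O(L)$ steps no node is fresh, T1 has formed $m=(1-\ln2+o(1))n$ pairs, and there is a pacemaker.*
2. *During the first $2H$ steps there are at most $n^{1/8}$ pacemakers, and no echo count reaches $K$.*

*Proof.* The fresh nodes disappear by Lemma 1. When $i$ nodes are fresh, the next application of T1 forms a pair with probability $p=(i-1)/(n-1)$. Let $h(i)=i-n\ln(1+i/n)$, so that $h'(i)=p/(1+p)+O(1/n)$ and $h''=O(1/n)$. In each application, the number of pairs plus $h(i)$ changes by $O(1)$, with conditional mean
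$$p-(1+p)h'(i)+O(1/n)=O(1/n).$$
There are at most $n$ applications, so Azuma's inequality gives $m=h(n)+O(n^{2/3})$ w.h.p. Each later step is an echo with probability at least $0.6/n$, so a pacemaker appears within $O(L)$ steps.

Any step is an echo with probability at most $\Delta/(n-1)$, so a Chernoff bound limits the number of pacemakers. Some node initiates $K$ echoes with probability at most $n\,(2H\Delta/(n(n-1)))^K=O(n^{-\eta})$. ∎

Alongside the execution, define integers $X(u)$, initially 0. When $u$ initiates with $v$, replace $X(u)$ by $\max(X(u),X(v)+1)$ if $u$ is a pacemaker, and by $\max(X(u),X(v))$ otherwise. Let $f_j$ be the first step after which $\max X\ge j$, and $g_j$ the first after which $\min X\ge j$.

**Lemma 6.** *There are integers $C,D$, independent of $W$, such that w.h.p. every $j$ with $f_j\le H$ satisfies*
$$g_j\le f_j+CL,\qquad f_{j+1}\le f_j+CL,\qquad f_{j+D}\ge f_j+L.$$

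Set $W=(R+C)D$, where $R$ is a sufficiently large integer depending on $\eta$, $\Delta$ and $C$. In particular, we take $R\ge200C$ and $R\ge10^4(\eta+1)$. Lemma 6 gives $\max X-\min X\le CD<W$ up to step $H$. By induction, $\mathrm{ph}(u)=X(u)\bmod 10W$ throughout this period.

A node is in *epoch* $i$ if $\lfloor X/W\rfloor=i$, and its stage is then $i\bmod10$. A *round* consists of ten consecutive epochs, with stages $0,\dots,9$. Two intervals of steps belong to epoch $i$:

- its *span* $(f_{iW},g_{(i+1)W}]$, outside which no node is in epoch $i$;
- its *interior* $(g_{iW},f_{(i+1)W}]$, during which every node is in epoch $i$.

By Lemma 6, an interior has at least $RL$ steps. A span has $O(L)$ steps, of which at most $2CL$ lie outside the interior. Spans of non-consecutive epochs are disjoint. With $r^*=\lceil5\eta\ln n\rceil$, the first $r^*+1$ rounds end before step $H$.

A head has exactly one neighbour, and whether a step is a draw does not depend on the responder. Hence each draw is won with probability $1/(n-1)$, independently of the past.

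**Lemma 7.** *W.h.p. the following holds in each of the first $r^*$ rounds, provided that no node fires in an earlier round. Each of the $m$ heads draws once. If the number $J$ of wins is 1, exactly one node fires, and it does so by the end of the interior of stage 9. If $J\ne1$, no node fires.*

*Proof.* Every node initiates in the interiors of stages 0 and 1. So all old draws and colours are erased, and each head draws once. W.h.p. $J\le\ln^2n$. By Lemma 5 only candidates can fire, so assume $J\ge1$.

*Stage 3.* Let the span have $\lambda n$ steps, so that $R\ln n\le\lambda=O(\log n)$. At least 99% of these steps are interior. A step makes a blue node with probability at most $J/n$. It makes two red nodes with probability at most
$$\frac{2m}{n(n-1)}=\frac{0.6137\ldots+o(1)}{n}.$$
By Lemma 2 only $O(\log^3n)$ nodes are coloured. Hence both bounds are attained in the interior, up to a factor $1-o(1)$. Lemma 2 with $x=100(\eta+1)\ln n\le\lambda/100$ now gives
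$$0.96J\lambda\le\#\text{blue}\le1.02J\lambda,\qquad 1.18\lambda\le\#\text{red}\le1.27\lambda .$$
So at least $2\lambda$ nodes are coloured. The red fraction among them exceeds $0.53$ if $J=1$, and is below $0.4$ if $J\ge2$.

*Stage 5.* Each newly coloured node copies a uniformly random coloured node, as in a Pólya urn. The red fraction is therefore a martingale, and it moves by at most $1/i$ when the $i$th node is coloured. Since $\sum_{i>N}i^{-2}\le1/N$, Azuma's inequality shows that it moves by more than $0.02$ in total with probability at most $2n^{-0.0004R}$. By Lemma 1 all nodes become coloured. Thus one colour leads by at least $0.02n$, and that colour is red exactly when $J=1$.

*Stage 7.* Cancellation preserves the lead. Each minority node is erased with probability at least $0.02/n$ per interior step, so the minority disappears.

*Stage 9.* If $J\ge2$, no node is red and no node fires. If $J=1$, the candidate initiates with a red node with probability at least $0.01/n$ per interior step, so it fires. ∎

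**Lemma 8.** *W.h.p., after the single firing of Lemma 7, the configuration is complete by the end of the next interior of stage 0.*

*Proof.* This period has at least $RL$ steps. It contains no draw, and hence no further firing.

The core starts with $\Delta-1$ free slots, where a node of degree $d$ has $\Delta-d$. Attaching a single adds $\Delta-2\ge1$ free slots, and attaching a head adds $\Delta-3\ge0$. There are $N=n-2m\ge n/3$ singles. After $i$ of them have attached, at least $(i+1)/\Delta$ nodes are open. So the next step attaches another with probability at least
$$\frac{(N-i)(i+1)}{\Delta n^2}\ge\frac{\min(i+1,N-i)}{6\Delta n}.$$
By Lemma 1 all singles attach in $O(L)$ steps. From then on at least $n/(3\Delta)$ nodes are open, and the remaining heads attach in $O(L)$ further steps. These constants depend only on $\eta$ and $\Delta$, so we may take $R$ larger than their sum. ∎

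**Theorem 1.** *For fixed $k\ge2$ and $\eta$, Protocol 1 is leaderless and finite-state, and stably constructs a $k$-children spanning tree for every $n\ge2$. Every such tree arises in some execution. There is a constant $c$ such that the stabilisation time $T$ satisfies*
$$\Pr[T>cr\ln n]\le(4/5)^r+O(n^{-\eta})\qquad(r=1,2,\dots).$$
*Moreover $E[T]=O(\log n)$, and $T=O(\log^2n)$ w.h.p.*

*Proof.* Correctness follows from Lemmas 3 and 4. To obtain a given tree, make one leaf a tail and its neighbour a head, and make all other nodes single. Let the head echo until it fires, and attach the other nodes in breadth-first order.

W.h.p. $m$ is determined before the first draw. Split the outcomes of the draws into blocks of $m$, extending the sequence by independent coins if it ends. Independently, each block has exactly one win with probability
$$\frac m{n-1}\Bigl(1-\frac1{n-1}\Bigr)^{m-1}=(1-\ln2)\frac2e+o(1)>\frac15 .$$
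Lemmas 7 and 8 give the tail bound for $r\le r^*$. It extends to larger $r$ because $(4/5)^{r^*}\le n^{-\eta}$. Summing it shows that the time up to $cr^*\ln n$ contributes $O(\log n)$ to $E[T]$. By Lemma 4, the rest contributes $O(n^{-\eta}\cdot n^4)=o(1)$. ∎

**Corollary 1.** *A leaderless finite-state NET stably elects a leader within the same time bounds. W.h.p. only one node ever declares itself leader.*

*Proof.* A node declares itself leader when it fires, and when two leaders meet, one resigns. No node fires after completion. W.h.p. there is only one firing, and otherwise $O(n^2)$ further expected steps suffice. ∎

### 3.2 $(l,k)$-Regular Network

Now let $\Delta=k\ge3$. Each node also stores a *mode* in $\{0,1,2\}$, initially 0, and a bit recording whether $j(v)\ge1$. A node is *eligible* if it is a tail, or a core node with $j(v)\ge1$. It is *needy* if it is eligible and has degree less than $k-1$.

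**Protocol 2** (*Echo Cross-edges*). Add the following to Protocol 1.

- **M.** The mode of $u$ is raised to that of $v$. It is also raised to 1 if $u$ is core and in stage 1. It is raised to 2 if $u$ is core and in stage 3, or if its echo count is $K$.
- **T6.** A needy node $u$ connects to a non-neighbour $v$ if $u$ has mode at least 1 and $v$ is needy, or if $u$ has mode 2 and $v$ is a tail of degree $k-1$.

**Theorem 2.** *For fixed $k\ge3$ and $l<k$, Protocol 2 stably constructs an $(l,k)$-regular network for every $n>k$, without a leader. It satisfies the time bounds of Theorem 1, and w.h.p. every degree is $k-1$ or $k$.*

*Proof.* Parts 1 and 2 of Lemma 3 still hold. Indeed, T6 changes no weight, can only merge core components, and never raises a core node to degree $k$. Lemma 4 uses only these two parts.

A complete configuration is connected and has at least two core nodes. A core node with $j(v)=0$ has no core neighbour, so at completion all nodes are eligible. In $O(n^3)$ further expected steps, all modes reach 2 and T6 is exhausted. The nodes of degree below $k-1$ then form a clique. This proves correctness and the worst-case bound of $O(n^5)$ expected steps.

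In a typical execution, all modes are 0 until the completion given by Lemma 8. During the next stage 1, all modes become 1 by Lemma 1.

Consider the interior of stage 2. While at least $n/(10k)$ nodes are needy, each step adds an edge with probability $\Omega(1)$. Only $kn/2$ edges can be added, and the interior has $\omega(n)$ steps. So w.h.p. it ends with fewer than $n/(10k)$ needy nodes, whose total shortfall from degree $k-1$ is at most $n/10$.

No tail has degree $k$ yet, and each edge that brings a tail to degree $k$ reduces the shortfall. Hence at least $m-n/10\ge n/5$ tails stay below degree $k$ forever. During stage 3 all modes become 2. Each needy node then gains an edge with probability at least $1/(10n)$ per step, so w.h.p. none remains after $O(L)$ steps. The time bounds follow as in Theorem 1. ∎

## 4 Limits of Leaderless Construction

### 4.1 The High-Probability Bound

Fix any NET with $s$ states. Constants in this subsection depend only on $s$. We use continuous time: each ordered pair *rings*, and interacts, at rate $1/(n-1)$. Each node thus takes part in rings at rate 2. Put
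$$\varepsilon=10^{-s-3},\qquad B=n^{\varepsilon},\qquad \tau_0=\tfrac{\varepsilon}{4}\ln n .$$
In Lemmas 9–11 we start from any configuration in which all state counts are even and all degrees are at most $B$.

The *type* of an ordered pair is the triple $\rho=(a,b,\beta)$ of its two node states and its edge state. Let $x_q(t)$ count the nodes in state $q$, and $Z_\rho(t)$ the pairs of type $\rho$. Interactions of type $\rho$ occur at rate $\lambda_\rho=Z_\rho/(n-1)$. Write $y_q=E[x_q]$ and $\mu_\rho=E[\lambda_\rho]$. For a set $S$ of types, $\lambda_S$ and $\mu_S$ are the sums over $S$, and $N_S(t)$ counts the interactions with type in $S$ up to time $t$.

**Lemma 9.** *There is $\tau$ with $[\tau-1,\tau+1]\subseteq[\tau_0/2,\tau_0]$ such that each function $f$ among the $y_q$ and $\mu_S$ satisfies*
$$f(t)\le Bf(\tau)\quad(t\le\tau),\qquad 1+f(t)=\Theta(1+f(\tau))\quad(|t-\tau|\le1).$$

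*Proof.* A node or a pair is untouched for time $h$ with probability at least $e^{-4h}$. So $f(t+h)\ge e^{-4h}f(t)$, which gives the first claim. It also shows that $\ln(1+f(t))+4t$ is non-decreasing. Since $f\le n$, the sum of these functions grows by $O(\log n)$ over $[\tau_0/2,\tau_0]$. Hence it grows by $O(1)$ on some subinterval of length 2. ∎

The next lemma holds because information reaches few nodes in time $\tau_0$.

**Lemma 10.** *For $t\le\tau_0$,*
$$\operatorname{Var}x_q=O(B^3(1+y_q)),\qquad \operatorname{Var}\lambda_S=O(B^3(1+\mu_S)),\qquad \operatorname{Var}\lambda_{(a,b,1)}=O(B^5/n).$$

**Lemma 11.** *For every set $S$ of types, $E[(-1)^{N_S(\tau)}]\ge-o(1)$, uniformly over the starting configurations.*

*Proof.* Among the $s+1$ numbers $B^{10},B^{100},\dots,B^{10^{s+1}}$, choose $\theta$ so that no $y_q(\tau)$ lies in $(\theta,\theta^{10}]$. Then $B^{10}\le\theta\le n^{1/100}$. Call a state $q$ *rare* if $y_q(\tau)\le\theta$, and *common* otherwise. We use the same words for nodes in these states.

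**Case 1: $\mu_S(\tau)\ge\theta$.** The function $\psi(t)=E[(-1)^{N_S(t)}]$ satisfies
$$\psi'=-2E[\lambda_S(-1)^{N_S}]=-2\mu_S\psi+O\bigl(\sqrt{\operatorname{Var}\lambda_S}\bigr).$$
On $[\tau-1,\tau]$ we have $\mu_S=\Theta(\mu_S(\tau))$. Integrating over this interval and using Lemma 10 gives
$$|\psi(\tau)|\le e^{-\Omega(\theta)}+O(B^{3/2}\theta^{-1/2})=o(1).$$

**Case 2: $\mu_S(\tau)<\theta$.** We show that the rare nodes act as nearly independent particles, and the common nodes as a Poisson source.

Call a type *relevant* if both its input states are common, and either it lies in $S$ or one of its output states is rare.

*Step 1: the relevant rates are almost deterministic.* We claim that
$$E|\lambda_\rho(t)-\mu_\rho(t)|=O(\theta^{-3})\qquad\text{for relevant }\rho\text{ and }t\le\tau. \tag{1}$$
For an active edge this follows from Lemma 10, so let $\rho=(a,b,0)$.

First, $\mu_\rho(\tau)=O(\theta)$. This is clear if $\rho\in S$. Otherwise $\rho$ outputs a rare state $q$. Counting the nodes that it produces in $[\tau,\tau+1]$ and that then stay untouched gives $y_q(\tau+1)\ge e^{-6}\mu_\rho(\tau)$. By Lemma 9, $y_q(\tau+1)=O(\theta)$.

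For a common state $q$ and $t\le\tau$, Lemmas 9 and 10 show that $x_q(t)$ has mean at most $By_q(\tau)$ and standard deviation $O(B^2\theta^{-5})\,y_q(\tau)$. By Cauchy–Schwarz,
$$E|x_a(t)x_b(t)-y_a(t)y_b(t)|=O(\theta^{-4})\,y_a(\tau)y_b(\tau). \tag{2}$$
We also have the identity
$$x_ax_b=Z_{(a,b,0)}+Z_{(a,b,1)}+\mathbf 1_{a=b}\,x_a. \tag{3}$$
At time $\tau$, the right side of (3) has mean $O(n\theta+nB)$. So (2) at $t=\tau$ gives $y_a(\tau)y_b(\tau)=O(n\theta)$, and the right side of (2) is $O(n\theta^{-3})$. The last two terms of (3) have standard deviation $O(B^{5/2}\sqrt n)=O(n\theta^{-3})$. Thus $Z_\rho(t)$ has expected distance $O(n\theta^{-3})$ from a constant, and hence from its mean. This proves (1).

*Step 2: a test function.* Let $\sigma_\rho=-1$ for $\rho\in S$, and $\sigma_\rho=1$ otherwise. We define functions $\phi_q$ on $[0,\tau]$. For a type $\rho=(a,b,\beta)$ with output states $a',b'$, write
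$$g_\rho=\sigma_\rho\phi_{a'}\phi_{b'}-\phi_a\phi_b .$$
For common $q$, set $\phi_q\equiv1$. For rare $q$, solve backwards in time the system
$$\phi_q'=-\sum_{b\text{ common}}\frac{y_b}{n-1}\bigl(g_{(q,b,0)}+g_{(b,q,0)}\bigr),\qquad\phi_q(\tau)=1. \tag{4}$$
In reversed time, the derivative of $\phi_q$ is a non-negative combination of terms $\pm\phi_{a'}\phi_{b'}-\phi_q$. This vector field does not point out of the cube where all $|\phi_q|\le1$. So the solution exists on $[0,\tau]$ and stays in that cube. Define
$$Y_t=(-1)^{N_S(t)}\prod_q\phi_q(t)^{x_q(t)} .$$
Then $|Y_t|\le1$ and $Y_\tau=(-1)^{N_S(\tau)}$. Because the initial counts are even, $Y_0\ge0$.

*Step 3: its drift.* The product has one factor for each node. Let $Y^{u}$ and $Y^{uv}$ denote $Y$ with the factors of the indicated nodes left out. Write $q(u)$ for the state of $u$ and $\rho(u,v)$ for the type of $(u,v)$. Then
$$\frac{d}{dt}E[Y_t]=E\Bigl[\sum_{u\text{ rare}}Y^{u}\phi'_{q(u)}+\frac1{n-1}\sum_{(u,v)}Y^{uv}g_{\rho(u,v)}\Bigr].$$
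Let $z$ be the number of rare nodes and $\Gamma$ the maximum degree. Lemmas 9 and 10 give $E[z^2]=O(\theta^3)$. A Poisson tail bound on the number of rings at each node gives $E[\Gamma^2]=O(B^2)$. We split the pairs into three kinds.

- Pairs of two rare nodes contribute $O(z^2/n)$.
- If $u$ is rare and $v$ is common, then $Y^{uv}=Y^u$. The node $u$ has at most $\Gamma$ neighbours, and it has $x_b-O(\Gamma)$ non-neighbours in each common state $b$. By (4), these pairs, in both orders, cancel the first sum up to $O\bigl(z(\Gamma+\sum_b|x_b-y_b|)/n\bigr)$.
- If both nodes are common, then $Y^{uv}=Y$ and $g_\rho=\sigma_\rho\phi_{a'}\phi_{b'}-1\le0$. Moreover $g_\rho=0$ unless $\rho$ is relevant. These pairs contribute $Y\sum_{\rho\text{ relevant}}\lambda_\rho g_\rho$.

By Cauchy–Schwarz and Lemma 10, the errors from the first two kinds have mean $O(\theta^{3/2}B^{3/2}n^{-1/2})=O(\theta^{-3})$. Using (1) for the third kind, we obtain
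$$\frac d{dt}E[Y_t]=\kappa(t)E[Y_t]+O(\theta^{-3}),\qquad\text{where }\kappa=\sum_{\rho\text{ relevant}}\mu_\rho g_\rho\le0 .$$
Therefore $E[Y_\tau]=Y_0\exp\bigl(\int_0^\tau\kappa\bigr)+O(\tau\theta^{-3})\ge-o(1)$. ∎

**Theorem 3.** *For every leaderless NET with $s$ states there is $c>0$ with the following property. Let $T$ be its time to converge to a spanning tree, or to a unique leader, with $T=\infty$ if it never does. For all sufficiently large even $n$ and all integers $1\le r\le n^c$,*
$$\Pr[T>cr\ln n]\ge2^{-(2s^2+2)r}.$$
*In particular, for even $n$ we have $E[T]=\Omega(\log n)$, and any time bound that holds with probability $1-O(n^{-\eta})$, for a fixed $\eta>0$, is $\Omega(\log^2n)$.*

*Proof.* There are $d=2s^2$ types. By Lemma 11, the probability that every type occurs an even number of times in $[0,\tau]$ is
$$2^{-d}\sum_SE[(-1)^{N_S(\tau)}]\ge2^{-d}(1-o(1))\ge2^{-d-1},$$
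since the empty set contributes 1. Call such a window *even*. Each type has a fixed effect on the state counts and on the number of edges, so an even window preserves all their parities.

Start from the initial configuration and run $r$ successive windows, choosing $\tau$ afresh for each. By the Markov property, with probability at least $2^{-(d+1)r}$, either all windows are even or some window starts with a degree above $B$.

Take $c=\varepsilon/16$. By Poisson tail bounds, except with probability $e^{-B}$, no node has more than $B$ rings by time $r\tau_0$, and at least $nr\tau_0/4$ rings occur by time $r\tau_0/2$. So with probability at least
$$2^{-(d+1)r}-e^{-B}\ge2^{-(d+2)r},$$
some configuration after at least $crn\ln n$ steps has all state counts even and an even number of edges. It has neither $n-1$ edges nor exactly one leader.

For the last statement, take $r=1$, and then take $r$ to be a sufficiently small multiple of $\ln n$. ∎

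Thus the expected time, the high-probability time and the geometric tail in Theorem 1 are all optimal up to constants.

### 4.2 Echoes Are Necessary

A NET *ignores echoes* if $\delta(a,b,1)=(a,b,1)$ for all $a,b$.

**Theorem 4.** *Suppose that a leaderless NET ignores echoes and stably constructs a spanning tree for every $n$. Then for every $j$, some execution on $2^j$ nodes creates a node of degree at least $j$. Hence no such NET solves $k$-Children Spanning Tree for any fixed $k$.*

*Proof.* Edges are permanent, so no reachable configuration of any population contains a cycle.

A *helper* is a node of a separate population in some reachable configuration. Write $q\Rightarrow q'$ if a node can be taken from state $q$ to state $q'$ by interactions with helpers, each from a new population. This relation is reflexive and transitive. It includes every state change that occurs in any execution, since such a change happens across an inactive edge and a helper can replace the partner. Call $(a,b)$ *joining* if $\delta(a,b,0)$ activates the edge.

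Consider a reachable configuration whose graph is connected, together with a disjoint copy in which $x'$ corresponds to $x$. Call a node *live* if its state $q$ satisfies $q\Rightarrow a$ and $q\Rightarrow b$ for some joining pair $(a,b)$. There is at most one live node. Indeed, if $x\ne y$ were both live, helpers would let us create $xx'$ and $yy'$, closing a cycle.

Run the two copies together until the first new edge appears. It must join the copies, say $x$ in state $a$ to $y'$ in state $b$. If $x\ne y$, helpers could instead take $x,x'$ to $a$ and $y,y'$ to $b$. We could then create $xy'$ and $x'y$, again closing a cycle. So $x=y$, and $x$ is live.

Thus every reachable connected configuration has exactly one live node. This applies to the configuration just obtained by adding $xx'$. By transitivity its live node was already live in one of the copies, so it is $x$ or $x'$. Doubling the population has therefore raised the degree of the live node by one. Start from a single node and double $j$ times. ∎

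## 5 Conclusions

For finite-state construction of bounded-degree spanning trees, a leader saves at most a constant factor in expected time. It saves a factor $\Theta(\log n)$ when the failure probability must be polynomially small.

Several questions remain. Our lower bound uses even $n$, and we do not know whether it holds for odd $n$. It does not apply to $(l,k)$-regular networks, whose number of edges is not fixed, so these might admit a leaderless $O(\log n)$ bound with high probability. It would also be useful to know how the $\Omega(\log^2n)$ bound weakens as the number of states grows with $n$.

## Appendix

### A Proofs of Lemmas 1 and 2

*Lemma 1.* The waiting time is dominated by a sum of independent geometric variables $G_i$ with parameters $p_i=\gamma\min(i+1,N-i)/n$. Let $\alpha=\gamma/(2n)$, so that $\alpha/p_i\le1/2$. Then
$$E[e^{\alpha G_i}]\le(1-\alpha/p_i)^{-1}\le e^{2\alpha/p_i},\qquad \sum_i2\alpha/p_i\le2(1+\ln n).$$
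Markov's inequality bounds the failure probability by $e^2n^{2-\gamma c/2}$. ∎

*Lemma 2.* For $\alpha=\pm1/100$ we have $e^\alpha-1\le\alpha+\alpha^2$. Hence $\exp(\alpha N_t-(\alpha+\alpha^2)\Lambda_t)$ is a non-negative supermartingale starting at 1. For each sign, it ever exceeds $e^{x/100}$ with probability at most $e^{-x/100}$. ∎

### B Proof of Lemma 6

From step $f_j$ on, the property $X\ge j$ spreads at least as fast as an epidemic. Once it holds everywhere, the next initiation by a pacemaker gives $\max X\ge j+1$. Lemmas 1 and 5 therefore give the first two inequalities, with a union bound over $j\le H$.

For the third, let $t_0$ be the first step after which there are more than $n^{1/8}$ pacemakers. Call an index $i\ge1$ *short* if $f_{i+1}\le\min(f_i+L/4,t_0)$.

Condition on the history up to $f_i$. Let $U_t$ be $n^{1/8}$ plus the number of non-pacemakers with $X\ge i$ after step $t$. The first node to reach $i$ is a pacemaker, so $U_{f_i}=n^{1/8}$. For $t<t_0$, the next step increases $U$ by at most one, and does so with probability at most $U_t/n$. Hence, for $f_i\le t\le f_i+L/4$,
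$$E[U_t\mathbf 1_{t<t_0}]\le n^{1/8}(1+1/n)^{L/4}\le n^{3/8}.$$
To reach $i+1$, a pacemaker must initiate with a node that has $X\ge i$. So $i$ is short with conditional probability at most
$$\frac L4\cdot\frac{n^{1/8}\,n^{3/8}}{n(n-1)}\le n^{-1/3}.$$

By Lemma 5, w.h.p. $t_0>2H$. In that case, if $f_j\le H$ and $f_{j+D}<f_j+L$, then at least $D-4$ of the indices $j+1,\dots,j+D-1$ are short. This has probability at most $2^Dn^{-(D-4)/3}$. Take $D=3\eta+10$ and sum over $j\le H$. ∎

### C Proof of Lemma 10

Let $\omega$ be the Poisson process of rings in $[0,\tau_0]$. The Poincaré inequality for Poisson processes [LP17, Chapter 18] states that, for square-integrable $F$,
$$\operatorname{Var}F\le E\int(F(\omega+\xi)-F(\omega))^2\,d\xi,$$
where $d\xi$ is the intensity measure. The Mecke equation [LP17, Chapter 4] states that $E\int h(\xi,\omega+\xi)\,d\xi=E\sum_{\xi\in\omega}h(\xi,\omega)$ for $h\ge0$. Applying it to the part where adding $\xi$ increases $F$ gives
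$$\operatorname{Var}F\le E\int\bigl(F(\omega)-F(\omega+\xi)\bigr)_+^2\,d\xi+E\sum_{\xi\in\omega}\bigl(F(\omega)-F(\omega-\xi)\bigr)_+^2 . \tag{5}$$

Say that $u$ *influences* $v$ if $u=v$, or if a chain of rings of $\omega$ at increasing times leads from $u$ to $v$. The set influenced by a given node grows at rate at most twice its size. By comparison with a Yule process, its final size is dominated by a geometric variable of mean $e^{2\tau_0}=\sqrt B$. By time reversal, the same holds for the set that influences a given node.

Let $\mathcal G$ be the event that all these sets have size at most $B$ and that every node has at most $B$ rings. Then $\Pr[\mathcal G^c]=n^{-\omega(1)}$. For $0\le F\le n^2$, the complement of $\mathcal G$ therefore contributes $o(1)$ to (5). On $\mathcal G$, all degrees are at most $2B$.

Let $F$ count *items* at time $t$: either the nodes in a given state, or the ordered pairs with type in a given set. An item is *exposed* to a ring $\xi$ if an endpoint of $\xi$ influences one of its nodes. Adding or deleting $\xi$ changes only exposed items. So each decrease in (5) is at most the number of items counted by $F(\omega)$ that are exposed to $\xi$. Suppose that on $\mathcal G$ this number is at most $w$ for every $\xi$.

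On $\mathcal G$, each item is exposed to at most $2B^2$ rings of $\omega$, and to potential rings of total intensity at most $4B\tau_0\le B^2$. Double counting in (5) yields
$$\operatorname{Var}F\le3wB^2\,E[F\mathbf 1_{\mathcal G}]+o(1).$$
We apply this three times.

- For $F=x_q$, take $w=2B$.
- For $F=\sum_{\rho\in S}Z_\rho$, take $w=4Bn$.
- For $F=Z_{(a,b,1)}$, take $w=8B^2$, and use $F\le2Bn$ on $\mathcal G$.

Dividing the last two variances by $(n-1)^2$ completes the proof. ∎
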